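# The Cost of Beating the Erdős–Szekeres Bound with Abstraction and Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, in a formal model, what it costs to improve the Erdős–Szekeres bound $R_r(k)\le r^{rk}$ with the methodology of Codish, Frank, Itzhakov and Miller. The model has case splits with free isomorph rejection, embeddings of smaller colorings computed from degree matrices under a lexicographic symmetry break, and resolution-based SAT solving. The Erdős–Szekeres bound itself costs $2^{O(k^2)}$. For a fixed number $r\ge2$ of colors there are constants $K,\kappa>0$ such that, for large $k$ and $K\sqrt k\le g\le\kappa k$, improving it by a factor $2^g$ costs $2^{2^{\Theta(g)}}$. The lower bound assumes that each path of the case analysis passes through at most $2^{\kappa g}$ merges with other branches.

## 1 Introduction

This paper studies the limits of a methodology for Ramsey coloring problems due to Codish, Frank, Itzhakov and Miller [4], which later led to a proof that $R(4,3,3)=30$ [5]. One splits the problem into cases up to isomorphism, embeds smaller Ramsey colorings in the neighborhoods of a vertex, and passes each resulting instance to a SAT solver. The smaller colorings are computed one degree matrix at a time, with a lexicographic symmetry break. We ask what these tools achieve as the forbidden cliques grow.

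Let $R_r(k)$ be the least $n$ such that every $r$-coloring of the edges of $K_n$ has a monochromatic $K_k$. The bound $R_r(k)\le r^{rk}$ of Erdős and Szekeres [10] follows from a case analysis up to isomorphism whose size is polynomial in that of the Ramsey formula. This bound is now known to be exponentially far from tight [3,1]. One might hope that a SAT solver working on such cases could recover much of the difference.

We show that it cannot, in a model that we call *case trees*. With the restrictions stated in the abstract, gaining a factor $G=2^g$ costs $\exp(G^{\Theta(1)})$ (Theorem 2). In particular, proving the exact upper bound on $R_r(k)$ has cost doubly exponential in $k$. We also prove a lower bound for enumeration by degree matrices on its own (Theorem 3).

The proof walks through the case tree at random. Each vertex holds an urn with slightly fewer than $k$ balls of each color, and draws from it the colors of its edges to the vertices on which the search concentrates. Below the Erdős–Szekeres bound, an urn has more possible outcomes than there are vertices. Consequently, the search cannot use up many urns without meeting many non-isomorphic cases. If it uses up few, it reaches a case that is still hard for the solver.

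Ramsey formulas were proposed as hard instances by Krishnamurthy and Moll [14]. Krajíček [12] proved an exponential lower bound for bounded-depth Frege proofs at $n=R_2(k)$, and Pudlák [15] proved one for resolution at $n=4^k$. These results do not allow reasoning by symmetry, and Pudlák's bound fails once it is allowed: Krishnamurthy [13] showed that the usual proof of Ramsey's theorem is short in resolution with a symmetry rule. Lower bounds for systems with that rule [17,11] use formulas designed to have few useful symmetries. To our knowledge, ours is the first superpolynomial lower bound for Ramsey formulas that allows isomorph rejection.

Several ingredients are borrowed. Section 4 combines a random restriction, as in [15], the embedding of narrow clauses into a random graph, as in [12,15], and Razborov's sunflower plucking [16]. Coloring edges at random against an adaptive opponent is standard in online Ramsey games [7].

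## 2 Preliminaries

We fix integers $r\ge2$ and $q\ge1$, on which all constants may depend. Logarithms are to base 2. An $(l_1,\dots,l_r;N)$ coloring is an $r$-coloring of the edges of $K_N$ with no $K_{l_c}$ in color $c$, for any $c$. The least $N$ for which none exists is $R(l_1,\dots,l_r)$. An isomorphism of partial colorings permutes vertices. A weak isomorphism may also permute colors.

We identify a coloring with its adjacency matrix $A$. As in [4], its degree matrix $\alpha(A)$ lists the degree of each vertex in each color. The canonical form $lex(M)$ of a degree matrix is a rearrangement whose rows and columns are lexicographically non-increasing. The predicate $\mathsf{sb}^*_\ell(A)$ states that, for all $i<j$, row $i$ is lexicographically at most row $j$ when positions $i,j$ are omitted. Every coloring has a vertex order satisfying it [6,4]. The weaker predicate $\mathsf{sb}^*_\ell(A,M)$ requires this only when $M_i=M_j$.

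We model a clause-learning solver by resolution [2].

**Definition 1 (solver call).** A *segment* is a run of consecutive entries in a row of $A$. Each propositional variable stands for a Boolean function of $\alpha(A)$ and of the color counts in at most $q$ specified segments. For each color $c$ and set of $l_c$ vertices there is a *clique clause*, false exactly when that set is monochromatic in $c$. A *call* is a resolution refutation of the clique clauses together with an additional CNF $\psi$. It *covers* the colorings on which $\psi$ is true. Its *length* is the number of clauses in the refutation.

These variables include the usual encodings of single entries and the partial sums used to count degrees.

**Definition 2 (computation from degree matrices).** An *enumeration call* is a call with two additions. Its variables may also depend on lexicographic comparisons between prefixes of two rows. It may also use *blocking clauses*, each false on just one coloring, which is output. A *computation from degree matrices* of the $(l_1,\dots,l_r;N)$ colorings is a set of enumeration calls such that, for each degree matrix $M=lex(M)$ of a coloring of $K_N$, one call covers all $A$ with $\alpha(A)=M$ and $\mathsf{sb}^*_\ell(A,M)$.

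One call may dispose of many matrices, as do the tests on degree bounds and degree sequences in [4].

**Definition 3 (case tree).** A *case tree* for $(k,n)$ is a finite rooted tree labeled by partial colorings of $K_n$, with the empty coloring at the root. A node labeled $P$ is of one of four kinds.

1. *Split.* It specifies any nonempty set $E$ of uncolored edges. Every extension of $P$ to $E$ is isomorphic to a child.
2. *Embedding.* It specifies a set $W$ of at least two vertices that spans no colored edge, and positive integers $l_1,\dots,l_r\le k$. For each $c$, the coloring $P$ has a color-$c$ clique on $k-l_c$ vertices that is joined to all of $W$ in color $c$. The node carries a computation from degree matrices of the $(l_1,\dots,l_r;|W|)$ colorings. Every extension of $P$ by such a coloring of $W$ is isomorphic to a child.
3. *Solved leaf.* It carries calls for $(k,\dots,k;n)$ such that, for each degree matrix of a completion of $P$, one call covers all completions with that matrix. A single call may serve for all matrices.
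4. *Merge leaf.* It points to any node whose label is weakly isomorphic to $P$.

The *cost* is the number of nodes plus the total length of all calls. The *merge depth*, required to be finite, is the maximum number of pointers on a walk from the root along tree edges (downwards) and pointers.

Finding isomorphisms and representatives is free. Neither the depth of the tree nor the total number of merges is restricted. A case tree proves that $R_r(k)\le n$, since a $(k,\dots,k;n)$ coloring could be followed to a solved leaf. In particular, $n>2^{k/2}$ for $k\ge3$, by [8].

We use the following result of Balister et al. [1, Theorem 1.1].

**Theorem 1.** There is $\delta=\delta(r)>0$ such that $R_r(k)\le e^{-\delta k}r^{rk}$ for all sufficiently large $k$.

Our main result is the following.

**Theorem 2.** There are constants $K,\kappa>0$ such that, for all large $k$ and all $g$ with $K\sqrt k\le g\le\kappa k$:

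(a) If $n\ge r^{rk}/2^g$, there is a case tree for $(k,n)$ with no merges and cost at most $2^{2^{Kg}}$.

(b) If $n\le r^{rk}/2^g$, every case tree for $(k,n)$ of merge depth at most $2^{\kappa g}$ has cost at least $2^{2^{\kappa g}}$.

By Theorem 1, part (b) applies to $n=R_r(k)$ with $g$ proportional to $k$.

**Corollary 1.** For some $\kappa'>0$ and all large $k$, every case tree for $(k,R_r(k))$ of merge depth at most $2^{\kappa'k}$ has cost at least $2^{2^{\kappa'k}}$.

## 3 Proving Ramsey Bounds with Case Trees

In this section we run the Erdős–Szekeres argument until $2^{O(g)}$ vertices remain, and leave the rest to the solver.

*Proof of Theorem 2(a).* Let $s\le k$, and let $B$ be the maximum of $R(l_1,\dots,l_r)$ over positive integers with sum $rs$. Put $\lambda=\delta/(2r\ln r)$. If some $l_c\ge(1+\lambda)s$, then the multinomial bound of [10] and Hoeffding's inequality give
$$R(l_1,\dots,l_r)\le\binom{rs}{l_1,\dots,l_r}\le r^{rs}e^{-2\lambda^2s/r}.$$
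Otherwise, for large $s$, Theorem 1 gives the bound $e^{-\delta s}r^{r(1+\lambda)s}=r^{rs}e^{-\delta s/2}$. We can therefore choose $s=O(g)$ with $B\le r^{rs}/2^g$, and $s\le k$ holds if $\kappa$ is small. Then $n\ge r^{r(k-s)}B$.

At depth $j$ we maintain a set $W$ of $r^{r(k-s)-j}B$ interchangeable vertices that spans no colored edge. For each $c$ we also maintain a color-$c$ clique on $k-l_c$ vertices joined to $W$ in color $c$, where $\sum_c l_c=rk-j$.

Pick $v\in W$ and split on the edges from $v$ to the rest of $W$. The color counts determine the extension up to isomorphism, so $|W|^r$ children suffice. In each child some color $c$ occurs at least $\lceil(|W|-1)/r\rceil=|W|/r$ times. We add $v$ to the clique of color $c$ and take the new $W$ among these neighbors.

We stop when some $l_c=1$, or at depth $r(k-s)$, where $|W|=B$. In the first case there is already a monochromatic $K_k$. In the second, every coloring of $W$ creates one, and exhaustive search gives a call of length $k^22^{O(B^2)}$. The tree has $2^{O(k^2)}$ nodes and $B=2^{O(g)}$. Since $g\ge K\sqrt k$, the bound follows. ∎

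Taking $s=1$ and $B=1$ gives a tree of cost $2^{O(k^2)}$ for $n=r^{rk}$.

## 4 Hard Instances with a Single Degree Matrix

We introduce families of colorings on which degree information is of no use to the solver. From now on,
$$Q=3q,\qquad \gamma=\frac1{10Q^2},\qquad \varepsilon=\frac{\gamma^2}{300},\qquad \beta=\frac{\varepsilon}{5Q}.$$

**Definition 4 (switching family).** Take an even number of vertices and pair them consecutively, in increasing order, into a set $V$ of *blocks*. Let $\chi(x)\in\{0,1\}$ be the position of $x$ in its block. Declare some pairs of blocks *free*. For $z\in\{0,1\}^{\binom V2}$ and each free pair $\{I,J\}$, put
$$A(z)_{x,y}=1+\big((z_{IJ}+\chi(x)+\chi(y))\bmod 2\big)\qquad(x\in I,\ y\in J).$$
All other edges have colors independent of $z$.

A free pair contributes one edge of color 1 and one of color 2 at each of its four vertices. Hence all $A(z)$ have the same degree matrix. A segment cuts at most two blocks, so its color counts depend only on the values of $z$ inside a set of at most three blocks.

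**Lemma 1.** Let $t$ be large, and consider a switching family with $2^{\varepsilon t}\le|V|\le2^{t^2}$. Suppose that every forbidden clique occurring in some $A(z)$ meets $t$ blocks among which at most $\gamma t^2$ pairs are not free. Then every call covering the family has length at least $2^{2^{\beta t}}$. The same holds for enumeration calls, provided that all pairs are free and all prefix comparisons are independent of $z$.

*Proof.* Put $s=\lfloor t/Q\rfloor$, $w=\lfloor2^{\varepsilon t/2}\rfloor$ and $p=\lfloor w^{1/(2Q)}\rfloor$. Suppose there is a shorter refutation.

*Step 1: a random graph.* A *cut pattern* on a set is a function $\{i,j\}\mapsto f(i)+f(j)+b\pmod2$. By Hoeffding's inequality, a random $H:\binom{[w]}2\to\{0,1\}$ agrees with a given cut pattern on at least three quarters of the pairs of a given $s$-set with probability at most $e^{-s(s-1)/16}$. There are at most $w^s2^{s+1}$ choices of set and pattern, and $\log w\le(s+1)/25$. So we can fix $H$ for which this never happens.

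*Step 2: making all clauses narrow.* On the family, each variable depends only on the values of $z$ inside a set of at most $Q$ blocks. Hence every clause is a disjunction of *terms*, where a term consists of a set $S$ of at most $Q$ blocks and prescribes $z$ on some pairs inside $S$. There are $2^{O(t^2)}$ terms in all.

Suppose that a clause has $p$ terms whose sets are distinct and have the same pairwise intersection $S_0$, and whose prescriptions inside $S_0$ coincide. Replace them by their common part on $S_0$, and repeat as long as possible. Each replacement reduces the number of terms. The sunflower lemma [9] states that among more than $Q!(m-1)^Q$ sets of size at most $Q$, some $m$ have the same pairwise intersection. Each set carries at most $3^{Q^2}$ terms, so taking $m=3^{Q^2}p$ shows that only $O(p^Q)$ terms remain. For a clause $C$, let $U(C)$ be the union of their sets. Then $|U(C)|\le w/3$.

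Give each block an independent uniform label in $[Q]$, and give $z_{IJ}$ an independent uniform value whenever $I$ and $J$ have different labels. Call $z$ *admissible* if it has these values.

Consider one replacement, and condition on the labels in $S_0$. One of its terms, with set $S$, is *lucky* if each block of $S\setminus S_0$ has a label unique within $S$, and all prescriptions not inside $S_0$ are met. The $p$ terms are lucky independently, each with probability at least $\theta=Q^{-Q}2^{-Q^2}$. If one is lucky, the replacement changes nothing on admissible $z$. Since
$$2^{2^{\beta t}}\,2^{O(t^2)}\,e^{-\theta p}<1,$$
we can fix a choice in which every replacement has a lucky term. On admissible $z$, every clause $C$ of the refutation now depends only on the pairs inside $U(C)$.

*Step 3: tracing back.* For an injection $h$ from a set of blocks to $[w]$, say that an admissible $z$ *follows* $h$ if $z_{IJ}=H(h(I),h(J))$ for all equally labeled $I,J$ in its domain. Such a $z$ always exists. Call $C$ *avoidable* if, for some injection $h:U(C)\to[w]$, it is false on every $z$ that follows $h$.

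The empty clause is avoidable. If an avoidable $C$ is derived from $C_1$ and $C_2$, extend $h$ injectively to $U(C)\cup U(C_1)\cup U(C_2)$ and choose $z$ following the extension. One premise is false at $z$, and by Step 2 that premise is avoidable. Hence some input clause $C$ is avoidable.

This clause is not in $\psi$, because the call covers the family. It is not a blocking clause: two blocks outside $U(C)$ share a label, and changing $z$ on that free pair gives a second coloring that falsifies $C$.

So $C$ is a clique clause. Of the $t$ blocks in the hypothesis, some $s$ share a label. Extend $h$ injectively to these and choose $z$ following it. The clique is monochromatic in $A(z)$. Taking one of its vertices from each of the $s$ blocks, we see that $H$ agrees with a cut pattern on all but at most $\gamma t^2\le\frac14\binom s2$ pairs of an $s$-set. This contradicts Step 1. ∎

## 5 Computing Colorings from Degree Matrices

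We now construct a switching family that survives both symmetry breaks of [4].

**Theorem 3.** Let $t$ be large, let $l_1,\dots,l_r\ge4t$, and let $3\cdot2^{\varepsilon t}\le N\le2^{t^2/10}$. Every computation from degree matrices of the $(l_1,\dots,l_r;N)$ colorings contains a call of length at least $2^{2^{\beta t}}$.

*Proof.* Call color 1 red and color 2 blue. Let $m=2d+1$ be the least power of 5 with $m\ge2\log N$, so that $m\le t^2$. Write $N=e+2+m+2b$ with $e\in\{0,1\}$. The vertices are, in order: a vertex $o$ if $e=1$, vertices $u$ and $v$, a set $U$ of size $m$, and sets $B_1,B_2$ of size $b$. We color as follows.

- All edges at $o$ are red.
- The vertex $u$ is red to $v$, $U$ and $B_1$, and blue to $B_2$. The vertex $v$ is red to $U$ and $B_2$, and blue to $B_1$.
- The set $U$ carries the red–blue Paley coloring, ordered to satisfy $\mathsf{sb}^*_\ell$. This coloring is $d$-regular in each color, its monochromatic cliques have at most $\sqrt m$ vertices, and any two vertices are distinguished by a third.
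- On the columns of $U$, the rows of $B_1$ are distinct strings with $d+1$ red entries, in increasing order. There are enough, as $\binom m{d+1}\ge N^2/(m+1)\ge N$. The rows of $B_2$ are their complements, also in increasing order.
- The set $B_1\cup B_2$ is paired into $b$ blocks. The edge inside each block is red, and all pairs of blocks are free.

Ignoring $o$, every vertex has total degree $2(d+1+b)$, and the red degrees are:

| vertices | $u,v$ | $U$ | $B_1$ | $B_2$ |
|---|---|---|---|---|
| red degree | $2d+2+b$ | $d+2+b$ | $d+2+b$ | $d+1+b$ |

Thus the rows of the common degree matrix $M$ are non-increasing. The red column dominates the blue column entrywise, the blue column dominates the zero columns, and both dominations are strict somewhere. So $M$ is the only rearrangement of itself with sorted rows and columns, and $M=lex(M)$.

Next we check $\mathsf{sb}^*_\ell(A(z))$. The rows of $o,u,v$ are red in every off-diagonal column up to the end of $U$, while every later row has a blue entry in $U$. The row of $o$ is entirely red, and $u$ precedes $v$ because of the columns of $B_1$. On the columns $u,v$, the rows of $U$, $B_1$ and $B_2$ read $11$, $12$ and $21$, respectively. Within each of these three sets the order is decided correctly in the columns of $U$. Moreover, two rows are either both independent of $z$ or differ before the columns of $B_1$. Hence all prefix comparisons are independent of $z$.

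It follows that one call covers the whole family. A forbidden clique has at most $3+\sqrt m\le t+3$ vertices outside the blocks, so it meets at least $t$ blocks. Since $b\ge N/3$, Lemma 1 applies. ∎

## 6 Searching a Case Tree for a Hard Case

In this section we prove Theorem 2(b), in five steps. Put
$$t=\Big\lfloor\frac g{26r\log r}\Big\rfloor,\qquad a=k-13t,\qquad F=\frac{(ra)!}{(a!)^r},\qquad L=\lceil2^{\varepsilon t}\rceil .$$
For $K$ large, $\kappa$ small and $k$ large we have
$$F\ge\frac{r^{ra}}{(ra+1)^r}\ge2n,\qquad \log n\le\varepsilon t^2,\qquad ra\le L,\qquad 2n^2+1\le2^L.$$
Fix a case tree for $(k,n)$ with merge depth at most $L$ and fewer than $2^L$ nodes. We show that it contains a call of length at least $2^{2^{\beta t}}$. As $t=\Theta(g)$, this proves the theorem.

In the first step we bound the number of vertices on which one split can concentrate.

**Lemma 2.** At every split, fewer than $L$ vertices are incident with $3L^2$ or more edges of $E$.

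*Proof.* Otherwise we can greedily choose $L$ vertex-disjoint stars in $E$, each with $2L$ ordered edges. Given numbers $j_i\in[2L]$, give color 1 to the first $j_i-1$ edges of star $i$, and color 2 to the rest of $E$. Let $d_i$ and $e_i$ be the resulting color-1 degrees of the center and of the $j_i$-th leaf of star $i$. As $j_i$ varies, $d_i$ takes $2L$ values. We can therefore choose $j_1,j_2,\dots$ in turn so that $d_i$ differs from all $d_h,e_h$ with $h<i$.

Recoloring the $j_i$-th edge of star $i$ with color 1 adds $(X-1)(X^{d_i}+X^{e_i})$ to the isomorphism invariant $\sum_vX^{\deg_1(v)}$. These changes add up, because the stars are disjoint. They are linearly independent, by the choice of the $d_i$. So the node has at least $2^L$ children, a contradiction. ∎

In the second step we define a random walk in the tree. It maintains a partial coloring of a fixed copy of $K_n$, together with a weak isomorphism to the label of the current node. Every vertex starts as *active*, with an urn containing $a$ balls of each color. Vertices may later *retire*, and some retired vertices are *hubs*. Both changes are permanent. All non-random choices, including the order of simultaneous retirements, follow a fixed rule.

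At a merge leaf the walk follows the pointer. At a split it makes a *move* on the set $E$, transported to the fixed copy. At an embedding with $|W|\le3L^2$ it makes a move on the set $E$ of all pairs in $W$. A move consists of the following actions.

1. Each non-hub incident with at least $3L^2$ edges of $E$ is *promoted* to a hub, one at a time. When $x$ is promoted, $x$ and all vertices joined to $x$ by a colored edge retire, if still active.
2. The edges of $E$ are colored one at a time. An edge joining a hub to an active vertex $y$ is colored by a *draw* without replacement from the urn of $y$. If only one color then remains in the urn, $y$ retires. Every other edge is colored 1 or 2 by a fair *coin*.
3. The walk passes to a child isomorphic to the resulting extension of the node's label.

A coin edge is *early* if neither end is a hub when it is colored, and *late* otherwise. Both ends of a late coin edge have retired before it is colored.

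The walk stops at a solved leaf, at an embedding with $|W|>3L^2$, after $L^4$ moves, or when action 3 is impossible. The last can happen only at an embedding, and only if a monochromatic $K_k$ has been created.

When the walk stops, we color all remaining edges between hubs by coins. If it stops at a solved leaf, we also pair the non-hubs into blocks, consecutively in the vertex order of that leaf, leaving at most one over. A pair of blocks is *free* if none of the four edges between them is colored. For every other pair of blocks, we color the rest of these four edges by coins.

Below, "with high probability" means with probability tending to 1 as $k\to\infty$, uniformly in $g$, $n$ and the tree.

**Lemma 3.** With high probability the walk makes fewer than $L^4$ moves.

*Proof.* A route through the tree is determined by its sequence of merge leaves and its last node, so there are at most $2^{L(L+1)}$ routes. Given the past, the last edge of a move has at least two possible colors, each of probability at least $1/(ra)\ge1/L$. At most one color gives the color counts of a prescribed child. The probability of making $L^4$ moves is therefore at most $2^{L(L+1)}(1-1/L)^{L^4}$. ∎

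By Lemma 2 there are at most $L^5$ hubs, since embedding moves promote no vertex. During the moves, each vertex receives at most $3L^6$ early coin edges.

The third step is where we use the Erdős–Szekeres threshold, in the form $F\ge2n$.

**Lemma 4.** With high probability at most $2L^{13}$ vertices retire.

*Proof.* Consider a visit to a node. Let $X$ consist of the hubs and the vertices joined to a hub by an early coin edge, so that $|X|\le4L^{11}$. A vertex $y\notin X$ can retire only through its urn, and until then all its edges to hubs are draws. Hence $y$ is retired exactly when, in each of at least $r-1$ colors, it has at least $a$ edges to hubs.

Record the node, the color permutation of the weak isomorphism, the set $X$, the images of its vertices in the node's label, and which of them are hubs. There are at most
$$2^L\,r!\,(2n^2+1)^{4L^{11}}\le2^{5L^{12}}$$
possible records. By the preceding paragraph, the record determines the set $Y$ of images of the retired vertices outside $X$.

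Fix a record with $j=|Y|\ge L^{13}$, and one of the at most $n^j$ choices of preimages for $Y$. This prescribes the color of every edge drawn by these $j$ vertices. We claim that they all retire in accordance with the prescription with probability at most $F^{-j}$.

Start with a weight of 1. At each draw by one of the $j$ vertices, divide the weight by the conditional probability of the outcome if that outcome is the prescribed one, and set the weight to 0 otherwise. This is a nonnegative supermartingale. A sequence of draws that leaves one color in an urn extends to exactly one of the $F$ orderings of its contents, so its conditional probabilities multiply to $1/F$. On the event in question the final weight is therefore $F^j$, and Markov's inequality proves the claim.

Thus the probability that $|Y|\ge L^{13}$ at some visit is at most $2^{5L^{12}}(n/F)^{L^{13}}=o(1)$. A final move that finds no child retires at most $3L^2$ more vertices, and the lemma follows. ∎

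Put $\Lambda=L^{14}$. The coins tossed between blocks at the end add at most $12L^6$ edges at any vertex. So, on the event of Lemma 4, at most $\Lambda$ vertices retire and every vertex has at most $\Lambda$ coin edges.

In the fourth step we show that coins create no dense monochromatic graph. Here and in the next step we use the following fact. If a rule decides before each toss whether to select it, then the probability that at least $j$ tosses are selected, all with a given outcome, is at most $2^{-j}$.

**Lemma 5.** With high probability there is no set $T$ of at most $2t$ vertices whose internal coin edges number at least $\gamma t^2$ and all have the same color.

*Proof.* Suppose that the event of Lemma 4 holds and that $T$ exists. Insert the coin edges inside $T$ in the order of their tosses. Say that $v\in T$ *sees* an edge if $v$ lies in the component of that edge just after its insertion.

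The components with at most $\gamma t/2$ vertices that arise in this process are pairwise nested or disjoint. Together they contain at most $|T|\gamma t/4\le\gamma t^2/2$ edges. Every other edge is seen by more than $\gamma t/2$ vertices. Hence some $v$ sees at least $\gamma^2t^2/8$ edges.

The edges that join two components on insertion form a forest. Root the tree containing $v$ at $v$, and list its vertices with parents before children. Record $v$ and, for each other vertex of this tree, the list position of its parent and the time rank of the connecting edge among all coin edges at that parent. There are at most $n(2t\Lambda+1)^{2t}$ records.

Given a record, select a toss if both ends of its edge can be reached from $v$ along recorded edges that have already been tossed or are being tossed now. This can be decided before the outcome is known. For the record of $T$, the selected edges are exactly those seen by $v$. The probability in question is therefore at most
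$$2n(2t\Lambda+1)^{2t}\,2^{-\gamma^2t^2/8}\le2^{1+31\varepsilon t^2-\gamma^2t^2/8}=o(1).\qquad∎$$

In the fifth step we show that a monochromatic clique of hubs is not much larger than an urn allows.

**Lemma 6.** With high probability the hubs contain no monochromatic clique on $a+8t=k-5t$ vertices.

*Proof.* Assume the events of Lemmas 4 and 5. Let $T=\{y_1,\dots,y_{a+8t}\}$ be such a clique, of color $c$, listed in order of promotion. Call an index $i>t$ *timely* if $y_i$ is still active just after the promotion of $y_{i-t}$.

If $i>t$ is not timely, all edges from $y_i$ to $y_{i-t},\dots,y_{i-1}$ are coin edges. Hence more than half of any $t$ consecutive indices above $t$ are timely. Otherwise $2t$ vertices of $T$ would span at least $t^2/2$ coin edges, contrary to Lemma 5.

If $i$ is timely, no edge from $y_i$ to $y_1,\dots,y_{i-t}$ is early, because the promotion of its other end would have retired $y_i$. So each of these edges is a draw from the urn of $y_i$ or a late coin edge. Let $b_i$ count the late coin edges among them. At most $a$ draws have color $c$, so $b_i\ge i-t-a$.

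Let $m$ be the largest timely index with $b_m<t$. It exists because some timely index lies strictly between $t$ and $2t$. We have $m<a+2t$, and so $\ell:=a+8t-m>6t$.

There are at least $(\ell-2t)/2\ge\ell/3$ timely indices $i\ge m+t$. For each of them $b_i\ge t$, and $y_i$ retires after $y_m$. Thus at least $t\ell/3$ late coins are tossed inside $T$ after $y_m$ retires.

Let $Z$ be the set of hubs to which $y_m$ drew color $c$. Then $|Z|\le a$ and $|Z\cap T|>m-2t$, so
$$|T\mathbin{\triangle}Z|<2a+8t-2(m-2t)=2\ell-4t.$$
Rank the retired vertices by time of retirement. Record $c$, the rank of $y_m$, and the set of ranks of $T\mathbin{\triangle}Z$. For given $\ell$ there are at most $r(\Lambda+1)^{2\ell}$ records.

Once $y_m$ has retired, $Z$ is known, and the record tells us of each retired vertex whether it belongs to $T$. We can therefore select in advance the subsequent late coins inside $T$. All of them must have color $c$. The probability in question is at most
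$$\sum_{\ell>6t}r(\Lambda+1)^{2\ell}\,2^{-t\ell/3}=o(1).\qquad∎$$

*Proof of Theorem 2(b).* Fix an outcome satisfying Lemmas 3–6. All colored edges between non-hubs are coin edges, so by Lemma 5 a monochromatic clique has fewer than $t$ non-hubs. By Lemma 6 it has fewer than $k-4t$ vertices in all. The walk therefore stops at an embedding with $|W|>3L^2$ or at a solved leaf.

At such an embedding, every $l_c$ exceeds $4t$, and $3\cdot2^{\varepsilon t}\le|W|\le n\le2^{t^2/10}$. Theorem 3 gives a call of length at least $2^{2^{\beta t}}$.

At a solved leaf, transport the coloring to the labeling of that leaf. Form the switching family with the blocks and free pairs defined above, giving color 1 to every remaining uncolored edge that does not lie between a free pair of blocks. Its members complete the leaf's label and share a degree matrix, so one call covers them all.

By Lemma 6, a monochromatic $K_k$ in a member of the family has more than $5t$ non-hubs. Choose $t$ of these in distinct blocks. If two of their blocks form a non-free pair, the edge between the chosen vertices is a coin edge. By Lemma 5 there are fewer than $\gamma t^2$ such pairs. Finally, the number of blocks is at most $n\le2^{t^2}$, and it is at least $(n-L^5-1)/2\ge2^{\varepsilon t}$ because $n>2^{k/2}$. By Lemma 1 the call has length at least $2^{2^{\beta t}}$. ∎

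## 7 Conclusion

We have shown that case trees reach the Erdős–Szekeres bound at cost $2^{O(k^2)}$. For $K\sqrt k\le g\le\kappa k$ and merge depth at most $2^{\kappa g}$, they gain a further factor $2^g$ only at cost $2^{2^{\Theta(g)}}$. Up to the constant in the top exponent, running the classical argument and finishing by exhaustive search is optimal.

The result is asymptotic and says nothing about any particular small Ramsey number. The model also leaves out some forms of reasoning, notably edge-counting arguments and discarding a case because it contains a relabeled copy of a smaller refuted one. We do not know whether the restriction on merge depth can be removed, or whether the same threshold holds for resolution with the unrestricted symmetry rule.
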